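# Two ancilla qubits make quantum combs universal in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized quantum comb transforms an unknown unitary by interleaving calls to it with fixed gates on the system and a few ancilla qubits. We ask how many ancillas such a comb needs in order to approximate every transformation on every input, and show that the number does not grow with the dimension. For every $d$, a fixed unitary circuit with two ancilla qubits and $\mathrm{poly}(d,1/\varepsilon)$ calls reverses every $d$-dimensional unitary to error $\varepsilon$ and resets its ancillas. It uses no measurement and no randomness. The same two qubits suffice to approximate any continuous transformation of unitary operations uniformly on the whole group. For qubit unitaries one ancilla suffices, which is optimal. Transposition and complex conjugation take three ancillas and polynomially many calls. No constant number of random bits can replace these qubits.

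## I. Introduction

A quantum comb is a circuit with open slots that turns the operations placed in them into a new operation [1]. Mo et al. [2] proposed to train combs as neural networks. In their PQComb framework each tooth is a tunable unitary on the main system and $n_a$ ancilla qubits, and nothing is discarded before the end. This makes memory an explicit resource. They tabulated the fidelity reached for small numbers of slots and ancillas, and reduced the ancillas for exact qubit inversion from six [3] to three.

Later work has settled the number of calls needed for inversion. The algorithm of Ref. [4] reverses a $d$-dimensional unitary exactly with $O(d^2)$ calls and $O(d\log d)$ ancilla qubits. The minimum is $d^2+1$ calls for $d\ge3$ [5, 6], attained in Ref. [5] with $\Theta(d^2)$ qubits. Even constant error requires $\Omega(d^2)$ calls [7].

Combs without ancillas were studied by Sardharwalla et al. [8] and by Z. Chen [9], whose work is closest to ours. Chen showed that they approximate every continuous transformation on a small ball around the identity. He also showed that a randomly drawn comb inverts any given unitary with high probability. Thus the average fidelity can approach one without memory. However, every fixed ancilla-free comb fails on some input [9].

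For classical neural networks, one asks which width makes a deep network a universal approximator [10]. The question has also been studied for quantum circuits with classical inputs [11]. Here we ask it of PQComb:

*How many ancilla qubits does a comb need to approximate every continuous transformation, uniformly over all unitaries in dimension $d$?*

We prove that two suffice for every $d$. For inversion, the number of calls remains polynomial. The construction starts from the phase sweep of Ref. [9] and adds two ideas. The first lets an ancilla register whether a sweep will fail, even though the test is itself built from sweeps that can fail. The second stores the resulting unfinished work in a counter that occupies only two levels.

## II. Results

### A. Combs of bounded width

A comb of *width* $a$ and *length* $|W|=m$ is a map

$$W(U)=V_m(I_a\otimes U)V_{m-1}\cdots V_1(I_a\otimes U)V_0,$$

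where the teeth $V_j\in\mathrm U(ad)$ do not depend on $U$. With $n_a$ ancilla qubits the width is $2^{n_a}$. We call a comb of width one a *word*.

Products of combs of equal width are combs. Direct sums of combs of equal length are also combs, so different ancilla levels can run different words using the same calls. A phase on $U$ changes only the global phase of $W(U)$, and we take $U\in\mathrm{SU}(d)$ with $d\ge2$ throughout. Norms of operators are operator norms. All constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

### B. Unitary inversion

#### 1. A deterministic protocol with two ancillas

**Theorem 1 (2-ancilla inversion protocol).** *For every $d$ and $\varepsilon\in(0,1)$, there is a comb $W$ with two ancilla qubits and $\mathrm{poly}(d,1/\varepsilon)$ calls such that*

$$\big\|W(U)|00,\psi\rangle-|00\rangle\otimes U^{-1}|\psi\rangle\big\|\le\varepsilon$$

*for all $U\in\mathrm{SU}(d)$ and all states $|\psi\rangle$. For $d=2$, one ancilla qubit suffices.*

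*Sketch of Proof.* We fix a list of ancilla-free inverters such that each $U$ defeats at most a fraction $\delta$ of them. Their length $\ell$ grows as $1/\delta$.

Next we rotate the ancillas by angles that depend on which inverters work for $U$. These rotations are accurate for every $U$. Their side effect is a known word $B(U)$ on the main system, which we arrange to be the same for all rotations.

The comb now runs through all pairs of inverters. Ancilla levels $2$ and $3$ use the current pair to apply negative powers of $B$, while levels $0$ and $1$ apply positive powers. The data enter level $2$ or $3$ only if its inverter works. Otherwise they wait, and only the exponent of $B$ grows.

Both inverters fail in at most a fraction $\delta^2$ of the rounds, and $O(\ell)$ good rounds make up for one failed round. Since $\delta^2\ell\to0$, the exponent can be returned to zero for every $U$. The progress made so far must vary continuously with $U$, so we represent it by a superposition of two neighboring exponents, stored on levels $0$ and $1$.

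The resulting comb approximates the identity and begins with a call to $U$. Removing that call leaves the inverse. Supplementary Notes 1–3 give the full proof. ∎

Since the ancillas are reset, they can be reused. Any circuit that calls $U$ and $U^{-1}$ can therefore be approximated using forward calls only and two more qubits.

| Protocol | Inputs | Guarantee | Ancilla qubits | Calls |
|---|---|---|---|---|
| Ref. [2] | all, $d=2$ | exact | 3 | 4 |
| Ref. [4] | all | exact | $O(d\log d)$ | $O(d^2)$ |
| Ref. [5] | all, $d\ge3$ | exact | $\Theta(d^2)$ | $d^2+1$ |
| Ref. [9], fixed comb | near the identity | error $\varepsilon$ | 0 | $O(d^2\log(d/\varepsilon))$ |
| Ref. [9], random comb | all | error $\varepsilon$ with probability $1-\delta$ | 0 | $O(d^3\delta^{-1}\log(2/\varepsilon))$ |
| Theorem 1 | all | error $\varepsilon$ | **2** (1 if $d=2$) | $\mathrm{poly}(d,1/\varepsilon)$ |

*Table I. Protocols for reversing an unknown unitary.*

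#### 2. Comparison with random bits

One could instead use the ancillas to store a random choice of inverter. This cannot give constant memory.

**Proposition 2 (Limit of random choice).** *Suppose a protocol applies one of $r\le d-1$ words, drawn from a fixed distribution. Whatever their lengths, there are $U$ and $|\psi\rangle$ for which the output has fidelity at most $1-1/r$ with $U^{-1}|\psi\rangle$.*

Worst-case infidelity $\varepsilon$ thus requires at least $\log_2\min\{d,1/\varepsilon\}$ random bits. The same bound holds for ancilla qubits that act only as controls in a fixed basis.

The case $r=1$ is essentially the obstruction of Ref. [9], and degree arguments of this kind go back to Ref. [12]. It shows that one ancilla is optimal for $d=2$. The proof is in Supplementary Note 5.

### C. Other applications

#### 1. Universal approximation

Unitary operations form the projective group $\mathrm{PU}(d)$, and a transformation is a map from this group to itself.

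**Theorem 3 (2-ancilla universal approximation).** *Let $f:\mathrm{PU}(d)\to\mathrm{PU}(d)$ be continuous and let $\varepsilon>0$. There is a comb $W$ with two ancilla qubits such that*

$$\big\|W(U)|00,\psi\rangle-|00\rangle\otimes F(U)|\psi\rangle\big\|\le\varepsilon$$

*for all $U\in\mathrm{SU}(d)$ and all states $|\psi\rangle$, where $F(U)$ is a unitary representing $f(U)$. For $d=2$, the least number of ancilla qubits with this property for all $f$ and $\varepsilon$ is exactly one.*

*Sketch of Proof.* We move the data from one ancilla level to another in many weak steps. Before each step, we make the evolutions on the two levels differ by the desired map, outside an exceptional set of inputs. Each $U$ is exceptional for only a small fraction of the steps. The outcome is $F(U)$ followed by a known word, which Theorem 1 removes. Details are in Supplementary Note 4. ∎

There is no condition on the homotopy class of $f$. The theorem extends the local result of Ref. [9] to the whole group, where that result is false without ancillas.

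#### 2. Transposition and complex conjugation

Theorem 3 gives no bound on the number of calls. For the two other standard transformations, one more qubit gives a polynomial bound.

**Corollary 4 (3-ancilla protocols).** *The maps $U\mapsto U^T$ and $U\mapsto\overline U$ can be implemented in the sense of Theorem 1 with three ancilla qubits and $\mathrm{poly}(d,1/\varepsilon)$ calls.*

## III. Discussion

With arbitrary teeth and enough slots, a comb with two ancilla qubits can approximate every continuous transformation of unitary operations. More memory can reduce the number of calls or allow exactness, but it is not needed for uniform approximation.

Our protocols are approximate, and the polynomial in Theorem 1 has a large degree that we have not optimized. They do not replace the short exact circuits of Refs. [2–6] in practice, and we make no claim that gradient training finds them.

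For $d\ge3$, the least number of ancillas is one or two, and we have not decided which. Our construction uses all four ancilla levels. It is also open whether constant memory allows a number of calls that is polylogarithmic in $1/\varepsilon$, or nearly quadratic in $d$.

---

# Supplementary Information

We write $X,Y,Z$ for the Pauli matrices and $[x]=\min\{1,\max\{0,x\}\}$. We use repeatedly that errors add in a product of unitaries.

## Supplementary Note 1: A list of ancilla-free inverters

**The phase sweep.** Let $\Pi=|0\rangle\langle0|$ and $Q=I-\Pi$ on $\mathbb C^d$. For $V\in\mathrm U(d)$, let $\rho(V)$ be the spectral radius of $QV$, which equals that of $QVQ$. With $\zeta=e^{2\pi i/N}$, define

$$M(z)=\prod_{t=1}^N\big((Q+z\zeta^t\Pi)V\big),\qquad S_N(V)=(-1)^{N+d}M(1)^d .$$

The following lemma and its proof are from Ref. [9, Sec. II]. We include them for completeness.

**Lemma S1.** *We have $\|S_N(V)-(\det V)^NI\|\le4d\,\rho(V)^N$. For Haar-random $V$ and $r\in[0,1]$, we have $\Pr(\rho(V)\le r)=r^{d(d-1)}$.*

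*Proof.* Let $e_j(z)$ be the trace of the $j$-th exterior power of $M(z)$. The exterior power of each factor is affine in $z$, so $\deg e_j\le N$. Replacing $z$ by $\zeta z$ permutes the factors cyclically. Hence $e_j(z)=a_j+b_jz^N$.

Since $M(0)=(QV)^N$, we have $|a_j|\le\binom{d-1}{j}\rho^{Nj}$. For $|z|=1$, unitarity gives $e_j=\det M\cdot\overline{e_{d-j}}$, where $\det M(z)=(-1)^{N+1}z^N(\det V)^N$. Thus $|b_j|=|a_{d-j}|$. By the Cayley–Hamilton theorem,

$$\|S_N(V)-(\det V)^NI\|\le\sum_{j=1}^{d-1}|e_j(1)|\le2\big((1+\rho^N)^{d-1}-1\big).$$

This is at most $4d\rho^N$ if $d\rho^N\le1$. Otherwise the claimed bound is trivial.

For Haar-random $V$, the $d-1$ eigenvalues of $QVQ$ on the range of $Q$ have joint density proportional to $\prod_{i<j}|z_i-z_j|^2$ on the unit polydisc [13]. Scaling all $z_i$ by $r$ gives the second claim. ∎

We need a short list of inverters, each with a score that certifies when it works. The list is chosen by a sampling argument in the style of Newman [14]. Put $\kappa=1/(24d^3)$.

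**Lemma S2.** *There is an absolute constant $c_0$ with the following property. Let $\delta\in(0,\frac12]$ and $k\ge c_0d^2\delta^{-1}\log(d/\delta)$. There are words $T_1,\dots,T_k$ of length $O(d^3\delta^{-1}\log d)$ whose scores*

$$s_i(U)=\kappa^{-1}\big(1-|\operatorname{Tr}T_i(U)|^2/d^2\big)$$

*satisfy the following.*

*(a) For every $U$, at most $\delta k$ indices have $s_i(U)>1$.*

*(b) For every $\xi\in(0,\frac12]$, there are words $J_1,\dots,J_k$ of a common length $\ell=O(d^5\delta^{-1}\log d\,\log(d/\xi))$ such that $s_i(U)\le3$ implies $\|J_i(U)-U^{-1}\|\le\xi$.*

*For $d=2$, there are also two words $T_1,T_2$ of constant length for which $\min\{s_1,s_2\}\le1$ everywhere and (b) holds with $\ell=O(\log(1/\xi))$.*

*Proof.* (a) Set $u=\kappa/(16d)$ and $N=\lceil2ed^2\delta^{-1}\ln(1/u)\rceil$. Let $T_i(U)=S_N(C_iU)$ with independent Haar-random $C_i$.

Fix $U$. If $\rho(C_iU)^N\le u$, Lemma S1 places $T_i(U)$ within $\kappa/4$ of a scalar unitary, so $s_i(U)\le1/2$. The condition fails with probability

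$$p=1-u^{d(d-1)/N}\le\delta/(2e).$$

With $j=\lceil\delta k\rceil$, the probability that at least $\delta k$ scores exceed $1/2$ is at most $\binom kjp^j\le(ekp/j)^j\le2^{-\delta k}$.

Each $s_i$ is $(2Nd/\kappa)$-Lipschitz. The group $\mathrm{SU}(d)$ has a net of radius $\kappa/(4Nd)$ with $\exp(O(d^2\log(d/\delta)))$ points. For large enough $c_0$, a union bound over the net gives a choice of the $C_i$ that satisfies (a) everywhere. We fix this choice.

(b) Suppose $s_i(U)\le3$ and write $T=T_i(U)$. For a suitable phase $\omega$,

$$\|T-\omega I\|^2\le\|T-\omega I\|_{\mathrm{HS}}^2=2d-2|\operatorname{Tr}T|\le6d\kappa=1/(4d^2).$$

The cyclic shift $X_d$ satisfies $(QX_d)^d=0$. Therefore $\|(QX_dT)^d\|\le d\|T-\omega I\|\le1/2$, and $\rho(X_dT)\le2^{-1/d}$.

Take $N'=\lceil d\log_2(4d/\xi)\rceil$. The determinant of $X_dT_i(U)$ is constant on $\mathrm{SU}(d)$. By Lemma S1, a fixed phase times $S_{N'}(X_dT_i(U))$ is within $\xi$ of $I$. The rightmost factor of this word is $U$. Deleting it gives $J_i$, of length $NN'd^2-1$.

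For $d=2$, take $C_1=I$ and $C_2=X$. Then $\rho(U)^2+\rho(XU)^2=1$, so any $N$ with $2^{-N/2}\le u$ works. The proof of (b) is unchanged. ∎

## Supplementary Note 2: Rotating an ancilla by a function of the unknown unitary

Let $\theta$ be a real function on $\mathrm{SU}(d)$. A *reading* of $\theta$ with error $\eta$ is a comb $W$ of width two, together with a word $B$ of the same length, such that

$$\sup_U\big\|W(U)-e^{i\theta(U)Z}\otimes B(U)\big\|\le\eta .$$

We call $B$ the *background*. For $\Lambda\ge2$, let $\operatorname{cost}(\theta,\Lambda)$ be the least length bound within which $t\theta$ has a reading with error $1/\Lambda$ for every $|t|\le\Lambda$.

A reading uses the main system as workspace while it holds the data, as in catalytic computation [15]. Here the workspace need not be restored. This is what makes uniform accuracy possible.

**Lemma S3.**

*(a) Let $w$ be a word of positive length, and let $E,F$ be Hermitian of norm at most one. For $\theta=\operatorname{Tr}(Ew^\dagger Fw)/d$, we have $\operatorname{cost}(\theta,\Lambda)\le\mathrm{poly}(d,|w|,\Lambda)$.*

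*(b) For real $a_j$ and $A\ge\max\{1,|a_1|,\dots,|a_n|\}$, we have $\operatorname{cost}(\sum_ja_j\theta_j,\Lambda)\le\sum_j\operatorname{cost}(\theta_j,nA\Lambda)$.*

*(c) Let $\theta_1,\theta_2$ take values in $[0,A]$, with $A\ge1$. Let $G:[0,A]^2\to[-A,A]$ satisfy $|G(p)-G(q)|\le A|p-q|^{1/2}$. Then, for some $\Lambda'=\mathrm{poly}(A,\Lambda)$,*

$$\operatorname{cost}(G(\theta_1,\theta_2),\Lambda)\le\Lambda'\big(\operatorname{cost}(\theta_1,\Lambda')+\operatorname{cost}(\theta_2,\Lambda')\big).$$

*Proof.* (a) We first allow calls to $U^{-1}$. Take a large integer $k\ge\Lambda$ and put $\gamma=\sqrt{|t|/(2d^2k)}$. For each of the $d^2$ Weyl operators $P$, define

$$a_P=-\operatorname{sgn}(t)\,X\otimes PEP^\dagger,\qquad b_P=Y\otimes Pw^\dagger FwP^\dagger .$$

We have $[X\otimes M,Y\otimes M']=iZ\otimes(MM'+M'M)$ and $\sum_PPMP^\dagger=d\operatorname{Tr}(M)I$. Hence $\sum_P[a_P,b_P]=-2i\operatorname{sgn}(t)d^2\theta\,Z\otimes I$. The group commutator expansion gives

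$$\prod_Pe^{i\gamma a_P}e^{i\gamma b_P}e^{-i\gamma a_P}e^{-i\gamma b_P}=e^{it\theta Z/k}\otimes I+O(d^2\gamma^3+d^4\gamma^4).\tag{S1}$$

Implement $e^{\pm i\gamma b_P}$ as $(I\otimes Pw^\dagger)\,e^{\pm i\gamma Y\otimes F}\,(I\otimes wP^\dagger)$. The circuit in (S1) then makes $2d^2|w|$ calls to $U^{-1}$. Only $4d^2$ of its gates touch the ancilla, and each of these is within $\gamma$ of the identity.

Apply Lemma S2 with this $k$, with $\delta=k^{-3/4}$ and with $\xi=k^{-2}$. Its hypothesis holds once $k$ exceeds a fixed polynomial in $d$. Let $W_i$ be the circuit (S1) with every $U^{-1}$ replaced by $J_i$. Deleting the gates that touch the ancilla leaves $I\otimes B_i$, where $B_i$ is a word of the same length. Put

$$\Delta_i=\|W_i-e^{it\theta Z/k}\otimes B_i\|.$$

If $s_i(U)\le1$, then $W_i$ is within $2d^2|w|\xi$ of the circuit (S1), and $B_i$ is within the same distance of $I$. So $\Delta_i=O(d^2\gamma^3+d^4\gamma^4+d^2|w|\xi)$.

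At most $\delta k$ indices remain. For these, $\Delta_i\le4d^2\gamma+\Lambda/k$, whatever $J_i(U)$ may be. Summing,

$$\big\|W_k\cdots W_1-e^{it\theta Z}\otimes B_k\cdots B_1\big\|=O\big(\Lambda^2k^{-1/2}+d^2|w|k^{-1}+d\Lambda k^{-1/4}\big).$$

A choice $k=\mathrm{poly}(d,|w|,\Lambda)$ makes this at most $1/\Lambda$, and the length is then polynomial.

(b) Concatenate readings of the functions $ta_j\theta_j$.

(c) Extend $G$ to be even and $2A$-periodic in each variable. Its Fejér mean of order $n$ in each variable is uniformly within $\mathrm{poly}(A)\,n^{-1/2}$ of $G$. So, for $n=\mathrm{poly}(A,\Lambda)$, the function $G(\theta_1,\theta_2)$ is within $1/(3\Lambda^2)$ of

$$\sum_{|\nu_1|,|\nu_2|\le n}c_\nu\cos\vartheta_\nu,\qquad\vartheta_\nu=\pi(\nu_1\theta_1+\nu_2\theta_2)/A,$$

with real coefficients $|c_\nu|\le A$. Now use

$$2\cos\vartheta\,X=e^{i\vartheta Z/2}Xe^{-i\vartheta Z/2}+e^{-i\vartheta Z/2}Xe^{i\vartheta Z/2}.$$

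By the Lie–Trotter formula, $e^{itG(\theta_1,\theta_2)X}$ is within $2/(3\Lambda)$ of a product of $\mathrm{poly}(A,\Lambda)$ factors. Each factor is a fixed ancilla gate or one of the gates $e^{\pm i\vartheta_\nu Z/2}$.

Replace the latter by readings from (b), with total error $1/(3\Lambda)$. The backgrounds act only on the main system, so they commute with all ancilla rotations and multiply to a single word. Conjugating by a Hadamard gate turns $X$ into $Z$. ∎

For an orthonormal Hermitian basis $\{E_\alpha\}$ of the $d\times d$ matrices, we have $|\operatorname{Tr}w|^2=\sum_\alpha\operatorname{Tr}(E_\alpha w^\dagger E_\alpha w)$. Constant functions cost nothing. Parts (a) and (b) therefore give

$$\operatorname{cost}(s_i,\Lambda)\le\mathrm{poly}(d,|T_i|,\Lambda).\tag{S2}$$

## Supplementary Note 3: Detailed proof of Theorem 1

**Parameters.** Let $\lambda=\max\{d^6,1/\varepsilon,\lambda_0\}$, where $\lambda_0$ is a large absolute constant. Apply Lemma S2 with $\delta=\lambda^{-3}$, with $\xi=2^{-\lambda}$ and with the least allowed $k$. Then $\ell=O(\lambda^5)$. Put

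$$L=7\ell+6,\qquad K=k^2,\qquad n=4(L+1),\qquad x_*=4KL,\qquad\eta=\frac{\varepsilon}{20Kn}.$$

The numbers $L,K,n,x_*,1/\eta$ are at most $\mathrm{poly}(\lambda)$. For large $\lambda_0$,

$$\delta^2=\lambda^{-6}\le\frac1{2L+1}.\tag{S3}$$

The comb will have $K$ rounds of $n$ steps each, with one round for each ordered pair $(i,j)$ of inverters.

**The schedule.** For round $b$, with pair $(i,j)$, define the following functions of $U$:

$$h_b=\big[2-\min\{s_i,s_j\}\big],\qquad\beta_b=\frac\pi2\Big[\frac{1+s_i-s_j}2\Big].$$

If $\cos\beta_b\ne0$ then $s_i<s_j+1$, and if $\sin\beta_b\ne0$ then $s_j<s_i+1$. Consequently, whenever $h_b>0$,

$$\cos\beta_b\ne0\ \Rightarrow\ s_i<3,\qquad\sin\beta_b\ne0\ \Rightarrow\ s_j<3.\tag{S4}$$

Let $H_b=h_1+\dots+h_b$ and $x_b=\min\{x_*,(n-2)H_b\}$, with $H_0=x_0=0$. By Lemma S2(a), $h_b=1$ in all but at most $\delta^2K$ rounds. By (S3),

$$(n-2)H_K\ge(4L+2)(1-\delta^2)K\ge x_*.$$

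Hence, for every $U$,

$$x_K=x_*,\qquad0\le x_b-x_{b-1}\le(n-2)h_b.\tag{S5}$$

We divide each round into steps that do not cross an integer. Let $\{x\}$ denote the fractional part of $x$. For $r=0,\dots,n$, put

$$\tau_r(x)=\lfloor x\rfloor+r-1+\big[(n+1)\{x\}-r\big].$$

This function is continuous at the integers and is $(n+1)$-Lipschitz. It satisfies $\tau_0(x)\le x$ and $\tau_n(x)\ge x+n-2$.

If the last term of $\tau_r$ is positive, the last term of $\tau_{r-1}$ equals one. If it is zero, $\tau_r$ is an integer. In both cases $\tau_{r-1}\le\tau_r$, and the two lie in a common interval $[q,q+1]$ with $q\in\mathbb Z$. Define

$$y_{b,r}=\min\big\{x_b,\max\{x_{b-1},\tau_r(x_{b-1})\}\big\}.$$

By (S5), $y_{b,0}=x_{b-1}$ and $y_{b,n}=x_b$.

For step $r$ of round $b$, write $y=y_{b,r-1}$ and $y'=y_{b,r}$. If $y<y'$, then $\tau_{r-1}(x_{b-1})\le y<y'\le\tau_r(x_{b-1})$. So every step satisfies

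$$q\le y\le y'\le q+1\ \text{ for some }q\in\mathbb Z,\qquad y<y'\ \Rightarrow\ h_b>0.\tag{S6}$$

**The angles.** Let $p_1(x)$ be the distance from $x$ to the nearest even integer, and let $p_0=1-p_1$. For $u,v\in[0,1]$, set

$$A(u,v)=\arctan\frac{\sqrt{\max\{u-v,0\}}}{\sqrt{\min\{u,v\}}+\eta}.$$

If $v\le u$ and $\alpha=A(u,v)$, then

$$\big\|\sqrt u\,(\cos\alpha,\sin\alpha)-(\sqrt v,\sqrt{u-v})\big\|\le2\eta.\tag{S7}$$

Indeed, both vectors are within $\eta$ of $(\sqrt v+\eta,\sqrt{u-v})$, whose direction is $\alpha$. For each step and each $e\in\{0,1\}$, define

$$\alpha_e=A(p_e(y),p_e(y')),\qquad\alpha'_e=A(p_e(y'),p_e(y)).$$

All these angles have cost $\mathrm{poly}(\lambda,\Lambda)$. For $h_b$ and $\beta_b$, this follows from (S2) and Lemma S3(c). For $H_b$, it then follows from Lemma S3(b). The angles $\alpha_e$ and $\alpha'_e$ are $\frac12$-Hölder functions of $(H_{b-1},H_b)\in[0,K]^2$, with constant $\mathrm{poly}(\lambda)$, so Lemma S3(c) applies again. Part (c) is nested only twice, and the degree of the resulting polynomial is absolute.

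**A common background.** Label the ancilla levels $0,1,2,3$, and put

$$R_{ab}(\theta)=\exp\big(\theta(|b\rangle\langle a|-|a\rangle\langle b|)\big).$$

Each step uses six rotations, in the following order:

$$R_{02}(\alpha_0),\ \ R_{12}(\alpha_1),\ \ R_{23}(\beta_b),\ \ R_{23}(-\beta_b),\ \ R_{02}(-\alpha'_0),\ \ R_{12}(-\alpha'_1).\tag{S8}$$

Number all rotations in the protocol as $R_\nu$, with $1\le\nu\le6Kn$. On its two levels, $R_\nu$ is conjugate to a rotation $e^{i\theta Z}$ by a fixed gate. Run a reading of $\theta$ with error $\eta$ on those two levels, and run its background $B_\nu$ on the other two. This is a comb of width four within $\eta$ of $R_\nu\otimes B_\nu$.

Now define one word

$$B=B_{6Kn}\cdots B_2B_1U,\qquad|B|\le\mathrm{poly}(\lambda).$$

Multiply the $\nu$-th comb on the right by $I\otimes B_{\nu-1}\cdots B_1U$ and on the left by $I\otimes B_{6Kn}\cdots B_{\nu+1}$. The result is within $\eta$ of $R_\nu\otimes B$, and it begins with a bare call $I\otimes U$. We use these combs for the rotations. The angles were defined without reference to $B$, so the construction is not circular.

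**One step.** Let $\widehat B_i$ be the word obtained from $B^{-1}$ by replacing each $U^{-1}$ with $J_i$. Its length is $\ell|B|$, and it is within $|B|\xi$ of $B^{-1}$ whenever $s_i\le3$. Between the third and fourth rotations of (S8), insert

$$B^{7\ell}\oplus B^{7\ell}\oplus\widehat B_i^{\,7}\oplus\widehat B_j^{\,7}.\tag{S9}$$

The four words have equal length, so this is a comb.

Put $z=B^{-(L+1)}$. For $x\in[q,q+1]$, let $e=q\bmod2$ and $e'=1-e$, and define the isometry

$$\Psi(x)=\sqrt{q+1-x}\,|e\rangle\otimes z^q+\sqrt{x-q}\,|e'\rangle\otimes z^{q+1}.$$

The two definitions at an integer agree.

*Claim. Each step maps $\Psi(y)$ to $\Psi(y')B^L$, with error at most $10\eta+7|B|\xi$.*

Replace the six rotation combs by $R_\nu\otimes B$, at a cost of $6\eta$. Choose $q$ as in (S6). The weight $p_e$ decreases by $y'-y$, and $p_{e'}$ increases by the same amount. Thus $\alpha_{e'}=\alpha'_e=0$. By (S7), the first two rotations produce, up to error $2\eta$,

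$$\Big(\sqrt{q+1-y'}\,|e\rangle\otimes z^q+\sqrt{y-q}\,|e'\rangle\otimes z^{q+1}+\sqrt{y'-y}\,|2\rangle\otimes z^q\Big)B^2 .$$

The third rotation, the comb (S9) and the fourth rotation together multiply the first two terms by $B^{7\ell+2}$.

The last term vanishes unless $h_b>0$. In that case the third rotation sends $|2\rangle$ to $\cos\beta_b|2\rangle+\sin\beta_b|3\rangle$. By (S4), each occupied level has a working inverter. The three operations therefore multiply this term by $B^{-5}$, up to error $7|B|\xi$.

The last two rotations contribute another factor $B^2$. The first two terms thus acquire $B^{7\ell+6}=B^L$ in total, and the last acquires $B^{-1}=zB^L$. It remains to apply $R_{e'2}(-\alpha'_{e'})$ to

$$\Big(\sqrt{q+1-y'}\,|e\rangle\otimes z^q+\big(\sqrt{y-q}\,|e'\rangle+\sqrt{y'-y}\,|2\rangle\big)\otimes z^{q+1}\Big)B^L .$$

By (S7) with $u=y'-q$ and $v=y-q$, the result is within $2\eta$ of $\Psi(y')B^L$. This proves the claim.

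**The whole comb.** Initially $\Psi(0)=|0\rangle\otimes I$. By (S5) and the claim, the product of all $Kn$ steps maps this isometry approximately to

$$\Psi(x_*)B^{KnL}=|0\rangle\otimes B^{KnL-x_*(L+1)}=|0\rangle\otimes I .$$

Here we used that $x_*$ is even and that $KnL=4KL(L+1)=x_*(L+1)$. For large $\lambda_0$, the total error is at most

$$Kn(10\eta+7|B|\xi)\le\varepsilon/2+\mathrm{poly}(\lambda)\,2^{-\lambda}\le\varepsilon .$$

The product has length $KnL|B|\le\mathrm{poly}(d,1/\varepsilon)$ and has the form $W(U)(I\otimes U)$. Applying it to $|0\rangle\otimes U^{-1}|\psi\rangle$ shows that $W$ is the required comb.

**The qubit case.** Take the two words from the last part of Lemma S2, and put $\beta=\frac\pi2[(1+s_1-s_2)/2]$. Since $\min\{s_1,s_2\}\le1$, the implications (S4) hold for every $U$.

On a single ancilla qubit, implement $R_{01}(\pm\beta)$ with error $\varepsilon/4$ each and with a common background $B$, as above. Then $|B|\le\mathrm{poly}(1/\varepsilon)$. Choose $\xi=\varepsilon/(4|B|)$, and apply in order

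$$R_{01}(\beta)\otimes B,\qquad\widehat B_1^{\,2}\oplus\widehat B_2^{\,2},\qquad R_{01}(-\beta)\otimes B.$$

This fixes $|0\rangle\otimes I$ up to error $\varepsilon$. Deleting the first call completes the proof. ∎

## Supplementary Note 4: General transformations

For a matrix $g$, write $D(g)=|1\rangle\langle0|\otimes g-|0\rangle\langle1|\otimes g^\dagger$. If $g$ is unitary, then $D(g)^2=-I$, so

$$e^{\pi D(g)/2}|0,\psi\rangle=|1\rangle\otimes g|\psi\rangle.\tag{S10}$$

**Detailed proof of Theorem 3.** Write $\mathcal X=\mathrm{PU}(d)$ and $\omega=e^{2\pi i/d}$. Since $\mathrm{SU}(d)$ is simply connected, $f$ lifts to a continuous map $F:\mathrm{SU}(d)\to\mathrm{SU}(d)$. The matrix $F(\omega U)F(U)^{-1}$ is central and continuous in $U$, so it equals a constant $\omega^c$ with $0\le c<d$. Hence $g(U)=F(U)U^{-c}$ is a continuous map $\mathcal X\to\mathrm{SU}(d)$. It suffices to implement $g$, since we can precede it by $c$ calls to $U$.

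*Step 1: approximation when inverses are available.* This is the standard argument of ensemble control [16], in the form used in Ref. [9, Lemma 3]. Let $\Gamma$ be the group of maps $\mathcal X\to\mathrm{SU}(d)$ generated by the constants $V\in\mathrm{SU}(d)$ and the maps $U^{-1}VU$. We show that its uniform closure contains $e^H$ for every continuous $H:\mathcal X\to\mathfrak{su}(d)$.

Let $\mathfrak g$ consist of those $H$ with $e^{tH}\in\overline\Gamma$ for all real $t$. The Trotter and commutator formulas show that $\mathfrak g$ is a closed real Lie algebra. It is invariant under constant conjugations. By Burnside's theorem, these span all real-linear maps on $\mathfrak{su}(d)$, because the adjoint representation is absolutely irreducible. Thus $\mathfrak g=\mathcal A\otimes\mathfrak{su}(d)$ for a closed subspace $\mathcal A\subseteq C(\mathcal X,\mathbb R)$.

Taking brackets shows that $\mathcal A$ is an algebra. It contains the constants and the coordinates of $U^{-1}MU$ for $M\in\mathfrak{su}(d)$, and these separate the points of $\mathcal X$. By the Stone–Weierstrass theorem, $\mathcal A=C(\mathcal X,\mathbb R)$.

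*Step 2: sets on which every map can be approximated.* We use shifted grids, as in the theory of superpositions [17]. Embed the compact manifold $\mathcal X$ in some $\mathbb R^\nu$. Choose $\mu>0$ so that every subset of $\mathcal X$ of diameter at most $\mu\sqrt\nu$ lies in a contractible subset of $\mathcal X$.

For $i=1,\dots,k$, let $G_i$ consist of the points of $\mathcal X$ all of whose coordinates are at distance at least $\mu/(3k)$ from $i\mu/k+\mu\mathbb Z$. Each coordinate excludes at most one $i$. So every point lies in all but at most $\nu$ of the sets $G_i$.

Each $G_i$ is a finite disjoint union of compact sets of diameter at most $\mu\sqrt\nu$. On $G_i$, any continuous $h:\mathcal X\to\mathrm{SU}(d)$ is therefore homotopic to the constant $I$. Subdividing the homotopy writes $h|_{G_i}$ as a finite product of exponentials of continuous maps into $\mathfrak{su}(d)$. These maps extend to $\mathcal X$ by Tietze's theorem. By Step 1, elements of $\Gamma$ approximate $h$ uniformly on $G_i$.

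*Step 3: transfer between two levels.* Take a small $\delta$, an integer $k\ge\nu/\delta$ allowed by Lemma S2, and the scores $s_i$ from that lemma. We construct pairs of words $b_0^{(i)},b_1^{(i)}$ with equal lengths and equal determinants, starting from $b_0^{(0)}=b_1^{(0)}=I$.

Given the pair with index $i-1$, the map

$$h=b_1^{(i-1)}\,g\,\big(b_0^{(i-1)}\big)^{-1}$$

is well defined on $\mathcal X$ and takes values in $\mathrm{SU}(d)$. Choose $v\in\Gamma$ within $\delta$ of $h$ on $G_i$. It contains the same number $p$ of letters $U$ and $U^{-1}$.

Take $J_i$ with $\xi=\delta/(p+1)$. Let $u_0^{(i)}$ be $v$ with every $U^{-1}$ replaced by $J_i$, and let $u_1^{(i)}=(J_iU)^p$. These words have equal lengths and equal determinants. Put $b_e^{(i)}=u_e^{(i)}b_e^{(i-1)}$ for $e=0,1$. Then

$$r_i=\big(b_1^{(i)}\big)^{-1}b_0^{(i)}$$

is within $3\delta$ of $g$ whenever $U\in G_i$ and $s_i(U)\le1$. For each $U$, these conditions fail for at most $\nu+\delta k\le2\delta k$ indices.

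For $i=1,\dots,k$ in turn, apply $u_0^{(i)}\oplus u_1^{(i)}$ and then the fixed ancilla rotation $R_{01}(\pi/(2k))$. This comb has width two and equals

$$\big(b_0^{(k)}\oplus b_1^{(k)}\big)\,e^{\pi D(r_k)/(2k)}\cdots e^{\pi D(r_1)/(2k)}.$$

The product of exponentials differs from $e^{\pi D(g)/2}$ by at most

$$\frac\pi{2k}\sum_i\|r_i-g\|\le\frac{7\pi\delta}2 .$$

Choose $\delta$ so that this is at most $\varepsilon/2$. By (S10), after flipping the ancilla we have $|0\rangle\otimes b_1^{(k)}g|\psi\rangle$ up to error $\varepsilon/2$, for every $U$.

*Step 4: removing the background.* Apply $(b_1^{(k)})^{-1}$, replacing each $U^{-1}$ by the comb of Theorem 1, with total error $\varepsilon/2$. Each such comb resets its ancillas, so two qubits suffice throughout, or one if $d=2$. Proposition 2 with $r=1$ shows that zero ancillas do not suffice. ∎

**Proof of Corollary 4.** We have $U^T=gU$ for $g=U^TU^\dagger$, and $\overline U=gU^{-1}$ for $g=\overline UU$. By Theorem 1 and (S10), it suffices to implement $e^{\pi D(g)/2}$ on the main system and one ancilla. Expanding $g$ in Weyl operators gives

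$$D(g)=\sum_P\sum_{c\in\{1,i\}}\theta_{cP}\,D(cP),\qquad\theta_{cP}=\operatorname{Re}\operatorname{Tr}\big((cP)^\dagger g\big)/d .$$

In both cases $g$ is linear in $U\otimes\overline U$. So each $\theta_{cP}$ is a real combination of the $d^4$ real functions $\operatorname{Tr}(E_\alpha U^\dagger E_\beta U)/d$, with coefficients of size $\mathrm{poly}(d)$. By Lemma S3(a) and (b), its cost is $\mathrm{poly}(d,\Lambda)$.

Use one ancilla for a reading of $t\theta_{cP}$, and the other two to undo its background by Theorem 1. This implements $e^{it\theta_{cP}Z}\otimes I$ to inverse-polynomial error with polynomially many calls. The operator $D(cP)$ is conjugate to $iZ\otimes I$ by a fixed unitary, so we obtain $e^{t\theta_{cP}D(cP)}$. The Lie–Trotter formula now gives $e^{\pi D(g)/2}$ with $\mathrm{poly}(d,1/\varepsilon)$ calls. ∎

## Supplementary Note 5: Proof of Proposition 2

We use the cup-length argument of Lusternik–Schnirelmann theory. The rational cohomology of $\mathrm U(d)$ is an exterior algebra on primitive classes $x_1,x_3,\dots,x_{2d-1}$. The classes $x_3,\dots,x_{2d-1}$ restrict to exterior generators of the cohomology of $\mathrm{SU}(d)$.

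Let the words be $w_1,\dots,w_r$, and put $v_i(U)=w_i(U)U$. Moving all teeth to the identity shows that $v_i$ is homotopic to $U\mapsto U^{|w_i|+1}$. Hence

$$v_i^*x_{2i+1}=(|w_i|+1)\,x_{2i+1}.$$

Let $\mathcal O\subset\mathrm U(d)$ be the open set of unitaries whose spectrum lies in an open half circle. For $V\in\mathcal O$, the phase $c=\operatorname{Tr}V/|\operatorname{Tr}V|$ is defined and lies in the same half circle. So $-c$ is not an eigenvalue of $V$. With the principal logarithm, the homotopy $c\exp(t\log(V/c))$ deforms the inclusion of $\mathcal O$ into the circle of scalars. Every class of degree at least three therefore vanishes on $\mathcal O$.

It follows that $x_{2i+1}$ vanishes on the open set $v_i^{-1}(\mathcal O)$. If these $r$ sets covered $\mathrm{SU}(d)$, the relative cup product would give $x_3x_5\cdots x_{2r+1}=0$. This is false for $r\le d-1$. So some $U$ has $v_i(U)\notin\mathcal O$ for all $i$.

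Choose an index $i$ that is drawn with probability at least $1/r$. Zero lies in the convex hull of the spectrum of $v_i(U)$, so there is a state with $\langle\varphi|v_i(U)|\varphi\rangle=0$. On the input $|\psi\rangle=U|\varphi\rangle$, the output of $w_i$ is orthogonal to the target $|\varphi\rangle$. The fidelity is therefore at most $1-1/r$. ∎
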